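# Dimension-free feasible random embeddings for bound-constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a random subspace can be if it is drawn without knowledge of the objective and must contain a feasible global minimizer of a problem on $[-1,1]^D$. For a closed convex subset $K$ of the box, let $\Delta(K)$ be the mean squared distance from a random vertex to $K$. We construct a random subspace that meets any given $K$ with probability at least $3/4$, as soon as its dimension exceeds an absolute constant times $1+\Delta(K)$. The set $K$ may have empty interior and may lie in the boundary of the box. For an objective with an arbitrary $d_e$-dimensional effective subspace and a minimizer of norm at most $R$, it follows that one embedding of dimension $O(d_e+R^2)$ contains an exact constrained minimizer with this probability. The bound involves neither $D$ nor logarithmic factors, and we prove that its order is optimal. The result extends to objectives that are only approximately low-dimensional, and gives a variant of the X-REGO algorithm whose convergence rate is independent of the ambient dimension.

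## 1 Introduction

We consider the problem
$$
f^*:=\min_{x\in\mathcal X}f(x),\qquad \mathcal X:=[-1,1]^D, \tag{P}
$$
where $f$ is continuous and possibly non-convex. Feasible embedding methods draw a random $D\times d$ matrix $A$, choose $p\in\mathcal X$, and solve
$$
\min_{y\in\mathbb R^d} f(Ay+p)\quad\text{subject to}\quad Ay+p\in\mathcal X. \tag{RPX}
$$

**Definition 1.1** ([4]). For $\epsilon\ge0$, let $G_\epsilon:=\{x\in\mathcal X:f(x)\le f^*+\epsilon\}$. Problem (RPX) is *$\epsilon$-successful* if $p+\operatorname{range}(A)$ meets $G_\epsilon$. It is *successful* if this holds with $\epsilon=0$.

The approach is designed for objectives with *low effective dimensionality*, which depend on $x$ only through its projection onto an unknown subspace of dimension $d_e$. Without bounds, a Gaussian embedding with $d=d_e$ is almost surely successful, whatever the value of $D$ [17]. With bounds, this fails already for $f(x)=-x_1$ and $p=0$. Success then requires the first row of $A$ to lie outside the interior of the symmetric convex hull of the other rows. For fixed $d$, the probability of this event tends to zero as $D\to\infty$.

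We ask whether this dependence on $D$ is inherent in the constraints, and what determines the dimension that a feasible embedding needs.

**Existing relevant literature.** The unconstrained theory was developed by Wang et al. [17] and by Cartis and Otemissov [6]. Letham et al. [12] used (RPX) and estimated its success probability by simulation.

Our starting point is the analysis of Cartis, Massart and Otemissov [4]. For Gaussian $A$, a coordinate-aligned effective subspace and $p=0$, they bound the success probability below by a quantity of order $D^{-d_e}(\log D)^{(d-1)/2}$. Their bound for arbitrary $p$ loses a further factor $2^{D-d_e}$. For general effective subspaces they prove positivity under a non-degeneracy assumption, with bounds that again depend on $D$. Their X-REGO algorithm compensates by using many embeddings. The sequel [5] treats Lipschitz objectives by conic integral geometry, and its $D$-independent results concern unconstrained problems.

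Bounds free of $D$ are known for coordinate-aligned subspaces. The hashing embeddings of Nayebi et al. [13] and Papenmeier et al. [14] succeed when the active coordinates do not collide, which for large $D$ requires $d$ of order $d_e^2$. By polarity, the polytopes of Barvinok, Lee and Novik [1] give subspaces of dimension $d_e^{1+o(1)}$ that meet most faces of codimension $d_e$. Hashing followed by a Gaussian embedding gives $O(d_e\log d_e)$, by the results of Donoho and Tanner [9]. These arguments use the fact that only $d_e$ coordinates matter. For a general effective subspace, all $D$ coordinates do.

The model for our main theorem is Gordon's escape theorem [10]. It implies that a Gaussian embedding is likely to meet a convex set $K$ once $d$ is somewhat larger than $\mathbb E\operatorname{dist}(g,K)^2$, where $g$ is a standard Gaussian vector; see [7]. For subsets of the box, this quantity is at least of order $D$. Bourgain, Dirksen and Nelson [3] proved Gordon-type theorems for sparse matrices, with logarithmic factors. We are not aware of an earlier dimension-free statement for general convex subsets of the box.

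**Our contributions.** We show that, for subsets of the box, the Gaussian vector in Gordon's criterion can be replaced by a random vertex, provided the embedding is redesigned. Define the *vertex gap* of a nonempty closed convex set $K\subseteq\mathcal X$ by
$$
\Delta(K):=\mathbb E\operatorname{dist}(\xi,K)^2,\qquad \xi\text{ uniform on }\{-1,1\}^D.
$$

- We construct a random matrix, whose law depends only on $D$ and $d$, such that its range meets any given $K$ with probability at least $3/4$ when $d\ge C_0(1+\Delta(K))$ (Theorem 3.1).
- For an arbitrary effective subspace and a minimizer of norm at most $R$, dimension $O(d_e+R^2)$ gives exact success. No Lipschitz or non-degeneracy assumption is needed. An analogous bound holds for approximately low-dimensional objectives (Corollary 3.5).
- Every objective-independent embedding needs dimension at least $(d_e+R^2)/40$ on this class (Theorem 3.7).
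- With the new embedding, the convergence rate of X-REGO is independent of $D$, for every rule for choosing $p$ (Theorem 4.2).

The construction borrows signed hashing [8]. It also uses polynomials that peak at prescribed points, a device from the theory of neighbourly polytopes that is combined with random buckets in [1]. The absolute constants we obtain are very large, so our results settle the order of growth and do not yet provide a practical method.

**Paper outline.** Section 2 bounds the vertex gap of sets of minimizers and defines the embedding. Section 3 contains the main theorem, its consequences and the lower bound. Section 4 treats X-REGO, and Section 5 concludes. Appendix A states the known results we use. Appendices B–D prove the three propositions behind the main theorem.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $[N]:=\{1,\dots,N\}$. The letter $\xi$ denotes a uniformly random vertex of the cube under discussion, and $\mathbb P(\mathcal A):=\mathbb P[\xi\in\mathcal A]$. A Gaussian matrix has independent standard normal entries. The letter $C$ denotes absolute constants that may change between occurrences. Logarithms are natural.

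## 2 Preliminaries

### 2.1 The vertex gap for functions with low effective dimensionality

We say that $f$ has effective dimension at most $d_e$ if $f(x)$ depends only on $U^Tx$, for some $D\times d_e$ matrix $U$ with orthonormal columns. If $x^*$ solves (P), then so does every point of $\mathcal X\cap(x^*+\ker U^T)$. We show that such sections have a small vertex gap, beginning with central ones.

**Lemma 2.1.** *Let $\mathcal A=-\mathcal A$ be a nonempty set of vertices of $\mathcal X$, and let $W$ be a matrix with $D$ columns and rank at most $m$. Then*
$$\Delta(\operatorname{conv}\mathcal A\cap\ker W)\le16\log\big(4^m/\mathbb P(\mathcal A)\big).$$

*Proof.* The case $m=0$ is (A.1). Otherwise we may assume that $W$ has $m$ rows. Fix $\delta>0$. Apply Theorem A.2 to the law of $W\xi'+\delta\beta$, where $\xi'$ is uniform on $\mathcal A$ and $\beta$ is independent and uniform in the unit ball. This gives cones $\mathcal C_1,\dots,\mathcal C_{2^m}$. The sets
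$$\mathcal A_l:=\{x\in\mathcal A:\operatorname{dist}(Wx,\mathcal C_l)\le\delta\}$$
satisfy $\mathbb P(\mathcal A_l)\ge2^{-m}\mathbb P(\mathcal A)$.

Let $x_l$ be the point of $\operatorname{conv}\mathcal A_l$ nearest to $\xi$. Since $\mathcal C_l$ is convex, $Wx_l$ is within $\delta$ of some $z_l\in\mathcal C_l$. Every closed half-space containing the origin contains some $z_l$, so $0\in\operatorname{conv}\{z_l\}$. Hence a convex combination of the $x_l$ lies in $K_\delta:=\{x\in\operatorname{conv}\mathcal A:\|Wx\|\le\delta\}$. By Jensen's inequality and Theorem A.1,
$$
\Delta(K_\delta)\le\mathbb E\max_l\|\xi-x_l\|^2\le16\log\sum_l\frac1{\mathbb P(\mathcal A_l)}\le16\log\frac{4^m}{\mathbb P(\mathcal A)}.
$$
The compact sets $K_\delta$ decrease to $K_0$ as $\delta\downarrow0$, which gives the result. ∎

**Theorem 2.2.** *Let $x^*\in\mathcal X$ and $\epsilon\ge0$. Let $W$ be a matrix with $D$ columns whose singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ satisfy $\sum_{i>m}\varsigma_i^2\le\epsilon^2/2$. Then*
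$$
\Delta\big(\{x\in\mathcal X:\|W(x-x^*)\|\le\epsilon\}\big)\le4\|x^*\|^2+45m+23 .
$$

*Proof.* Write $W=W_1+W_2$, where $W_1$ has rank at most $m$ and $\|W_2\|_F^2\le\epsilon^2/2$. Put $b_i:=1-|x_i^*|$. By Markov's inequality, the symmetric set $\mathcal A:=\{\xi:\|W_2(b\circ\xi)\|\le\epsilon\}$ has probability at least $1/2$.

Let $y$ be the point nearest to $\xi$ in $\{y\in\operatorname{conv}\mathcal A:W_1(b\circ y)=0\}$. Then $x^*+b\circ y$ belongs to the set in the statement, and Lemma 2.1 gives
$$
\mathbb E\|x^*+b\circ y-\xi\|^2\le2\,\mathbb E\|x^*-(\mathbf 1-b)\circ\xi\|^2+2\,\mathbb E\|y-\xi\|^2\le4\|x^*\|^2+32\log(2\cdot4^m).\qquad∎
$$

### 2.2 The multilevel embedding

Fix $r:=24000$ and a sufficiently large absolute constant $s_0$. Given a parameter $n\ge1$, put
$$
s_{j+1}:=s_j^{31/30},\qquad M_j:=\lceil ns_j^{900}\rceil,\qquad \theta_j:=s_j^{-1/3},\qquad \delta_j:=s_j^{-1/20}.
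$$
The exponents are chosen for convenience. They satisfy
$$
M_{j+1}\le2s_j^{30}M_j,\qquad \theta_{j+1}^{-2}\le s_j. \tag{2.1}
$$
Let $L\ge1$ be the least index with $M_L\ge D$. Make the following independent random choices.

1. *A forest.* Level $j\in\{0,\dots,L\}$ has $M_j$ nodes. Each node of level $j\ge1$ chooses its parent uniformly from level $j-1$. We identify the coordinates $i\in[D]$ with the first $D$ nodes of level $L$. We write $a_j(i)$ for the ancestor of $i$ at level $j$, with $a_L(i)=i$.
2. *Positions.* Nodes of level $0$ have position $t_v:=0\in\mathbb R^r$. A node $v$ of level $j\ge1$ has position $t_v:=t_{\operatorname{parent}(v)}+\delta_{j-1}\beta_v$, with $\beta_v$ uniform in the unit ball.
3. *Signs.* Each coordinate receives a uniform sign $\sigma_i$.

Put $\pi_i:=(1,t_i,\|t_i\|^2)\in\mathbb R^{r+2}$ and $Q:=(r+2)\sum_{j=0}^LM_j$. A vector $w\in\mathbb R^Q$ has one block $w_v\in\mathbb R^{r+2}$ for each node. Define the $D\times Q$ matrix $F$ by
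$$
(Fw)_i:=\sigma_i\sum_{j=0}^L\theta_j\langle w_{a_j(i)},\pi_i\rangle. \tag{2.2}
$$
Thus each node carries a quadratic polynomial, and each coordinate evaluates the polynomials of its ancestors at its own position.

**Definition 2.3.** The *multilevel embedding* with parameter $n$ is the $D\times d$ matrix
$$A:=F_1\Gamma_1+F_2\Gamma_2,$$
where $F_1,F_2$ are copies of $F$, the matrices $\Gamma_1,\Gamma_2$ are $Q\times d$ Gaussian, and all four are independent.

## 3 The success probability of the reduced problem

### 3.1 Meeting an arbitrary convex subset of the box

**Theorem 3.1.** *There are absolute constants $C_1,C_2$ with the following property. Let $K\subseteq\mathcal X$ be nonempty, closed and convex. If $n\ge C_1(1+\Delta(K))$ and $d\ge C_2n$, then the multilevel embedding satisfies*
$$\mathbb P[\operatorname{range}(A)\cap K\ne\emptyset]\ge3/4 .$$

In applications we take $n=d/C_2$. The law of $A$ then depends only on $D$ and $d$, and the hypothesis becomes $d\ge C_0(1+\Delta(K))$, with $C_0:=C_1C_2$.

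By Gordon's theorem, it suffices to move a Gaussian coefficient vector by $O(\sqrt n)$ so that its image lies in a fixed multiple of $K$. We do this with three propositions. The first reaches $K$ when there is no Gaussian vector to absorb.

**Proposition 3.2.** *Let $K\subseteq\mathcal X$ be nonempty, closed and convex, with $\Delta(K)\le n/200$. With probability at least $0.99$, there is $w$ such that $Fw\in K$ and $\|w\|^2\le Cn$.*

*Proof.* See Appendix B. ∎

The second absorbs the Gaussian vector while respecting the bounds. It also prescribes some coordinates exactly, even at the values $\pm1$.

**Proposition 3.3.** *Fix $x^0\in\mathcal X$ and $H\subseteq[D]$ with $|H|\le n$. Let $g\in\mathbb R^Q$ be standard Gaussian and independent of $F$. There is a vector $w$, determined by $g$ and the choices defining $F$, such that $\mathbb E\|w\|^2\le Cn$ and $\psi:=F(g+w)$ has the following properties:*

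- *$\psi\in\mathcal X$, and $\psi_i=x_i^0$ for all $i\in H$;*
- *the law of $\psi$ is invariant under sign changes of the coordinates outside $H$.*

*Proof.* See Appendix C. ∎

The vector $\psi$ need not belong to $K$. The third proposition shows that correcting it is again a problem with a small vertex gap.

**Proposition 3.4.** *Let $K$ be as in Theorem 3.1, and let $X(\xi)$ be the projection of $\xi$ onto $K$. Put $x^0:=\mathbb EX(\xi)$ and $H:=\{i:|x_i^0|>1/2\}$. If $\psi\in\mathcal X$ agrees with $x^0$ on $H$, then the closed convex set*
$$K_\psi:=\{x\in\mathcal X:(16x+\psi)/17\in K\}$$
*is nonempty, and $\Delta(K_\psi)\le C\big(1+\Delta(K)+\operatorname{dist}(\psi,K)^2\big)$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.1.* Put $\Delta:=1+\Delta(K)$, and take $x^0$ and $H$ from Proposition 3.4. Since $\|x^0\|^2=\|\mathbb E(X(\xi)-\xi)\|^2\le\Delta$, we have
$$|H|\le4\Delta. \tag{3.1}$$
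In particular, $|H|\le n$ if $C_1\ge4$. Let $g_1,g_2$ be independent standard Gaussian vectors. Proposition 3.3 gives $\psi_l=F_l(g_l+w_l)$ for $l=1,2$.

Setting the coordinates of $\psi_l$ in $H$ to zero moves it by at most $\sqrt{|H|}$. The resulting vector lies in $\mathcal X$, and its law is invariant under all sign changes. So (A.2) gives
$$\mathbb E\operatorname{dist}(\psi_l,K)^2\le2|H|+2\Delta(K)\le10\Delta.$$
By Markov's inequality and Proposition 3.4, we have $\Delta(K_{\psi_l})\le n/200$ with probability at least $0.99$, provided $C_1$ is large enough. Also, $\|w_l\|^2\le Cn$ with probability at least $0.99$.

The set $K_{\psi_1}$ is independent of $F_2$, and $K_{\psi_2}$ is independent of $F_1$. We may therefore apply Proposition 3.2 conditionally to each pair. By a union bound, with probability at least $0.94$ there are $w_1',w_2'$ such that
$$F_2w_2'\in K_{\psi_1},\qquad F_1w_1'\in K_{\psi_2},$$
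and $w_1,w_2,w_1',w_2'$ all have squared norm at most $Cn$. Averaging the two resulting points of $K$ gives
$$
\tfrac1{34}\big[F_1(g_1+w_1+16w_1')+F_2(g_2+w_2+16w_2')\big]\in K .
$$

Put $T:=\frac1{34}(F_1\ F_2)$ and $g:=(g_1,g_2)$. We have shown that $\operatorname{dist}(g,T^{-1}K)\le C\sqrt n$ with probability at least $0.94$. Hence, outside a set of matrices $T$ of probability at most $0.12$, this event has conditional probability at least $1/2$.

For such $T$, and $C_2$ large enough, Lemma A.4 shows that $\operatorname{range}(A)$ misses $K$ with conditional probability at most $0.02$. The total failure probability is at most $0.14$. ∎

### 3.2 Consequences for functions with low effective dimensionality

Convexity is required only of some subset of $G_\epsilon$, so the theorem applies to non-convex objectives.

**Corollary 3.5.** *Let $x^*$ be a global minimizer of* (P)*. Let $A$ be the multilevel embedding, and let $p=0$.*

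1. *Suppose that $f$ has effective dimension at most $d_e$, where $d_e\ge1$. If $d\ge C(d_e+\|x^*\|^2)$, then* (RPX) *is successful with probability at least $3/4$.*
2. *Suppose that $f(x)\le f^*+\|W(x-x^*)\|$ on $\mathcal X$, where the singular values of $W$ satisfy $\sum_{i>m}\varsigma_i^2\le\epsilon^2/2$. If $d\ge C(1+m+\|x^*\|^2)$, then* (RPX) *is $\epsilon$-successful with probability at least $3/4$.*

*Proof.* Apply Theorem 3.1 to the set in Theorem 2.2, which is contained in $G_\epsilon$. For the first part, take $W=U^T$, $m=d_e$ and $\epsilon=0$. ∎

If the effective subspace is coordinate-aligned, there is always a minimizer with $\|x^*\|^2\le d_e$, so $d=O(d_e)$ suffices. The second part covers $f(x)=\varphi(Wx)$ for every $1$-Lipschitz $\varphi$, even when $W$ has full rank.

The vertex gap can also be traded for volume. Uniform random search needs $e^\ell$ samples on average to find a set of relative volume $e^{-\ell}$. If the set is convex, one subspace of dimension $O(1+\ell)$ is likely to meet it.

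**Corollary 3.6.** *There is a random $D\times d$ matrix, with law depending only on $D$ and $d$, that has the following property. If $K\subseteq\mathcal X$ is closed and convex, $\operatorname{Vol}(K)\ge e^{-\ell}2^D$ and $d\ge C(1+\ell)$, then its range meets $K$ with probability at least $3/4$.*

*Proof.* Choose $q$ with $2^q\ge2De^d$. Define the linear map $T(x^1,\dots,x^q):=\sum_{k=1}^q2^{-k}x^k$ from $\mathbb R^{qD}$ to $\mathbb R^D$. The coordinates of $T\xi$ are independent and uniform on the midpoints of $2^q$ equal subintervals of $[-1,1]$.

Lines meet $K$ in intervals. So replacing one uniform coordinate by its discrete version changes the probability of $K$ by at most $2^{-q}$. Hence
$$\mathbb P[T\xi\in K]\ge e^{-\ell}-D2^{-q}\ge e^{-\ell}/2.$$
By (A.1), the set $[-1,1]^{qD}\cap T^{-1}K$ has vertex gap at most $16(\ell+\log2)$. Take the matrix $TA$, where $A$ is the multilevel embedding in dimension $qD$. ∎

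### 3.3 Optimality of the embedding dimension

**Theorem 3.7.** *Let $1\le d_e\le D$ and $0<R\le\sqrt D$. Let $E$ be a random affine subspace of dimension at most $d$, whose law does not depend on $f$. Suppose that $\mathbb P[E\cap G_0\neq\emptyset]\ge1/2$ for every $f$ with effective dimension at most $d_e$ and a minimizer of norm at most $R$. Then*
$$d\ge\max\{d_e,\ R^2/13-2\},\qquad\text{and hence}\qquad d\ge(d_e+R^2)/40 .$$

*Proof.* We use the objectives $f(x)=\|U^T(x-x^*)\|^2$.

Suppose that $d<d_e$. Fix $U$, and draw $x^*$ uniformly from the ball of radius $\min\{R,1\}$. The set $U^TE$ is a proper affine subspace of $\mathbb R^{d_e}$, so it contains $U^Tx^*$ with probability zero. By Fubini's theorem, this contradicts the hypothesis. Thus $d\ge d_e$.

Next take $x^*=R\xi/\sqrt D$, and choose $U$ with $\xi\in\operatorname{range}(U)$. Every minimizer $x$ then satisfies $\langle\xi,x\rangle=R\sqrt D$. Condition on $E$. The symmetric convex set $\mathcal X\cap\operatorname{span}E$ has dimension at most $d+1$. It therefore has a $1/2$-net, in the maximum norm, with at most $5^{d+1}$ points.

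The maximum of a linear functional on this set is at most twice its maximum on the net. Success thus requires $\langle\xi,z\rangle\ge R\sqrt D/2$ for some net point $z$. Hoeffding's inequality and averaging over $E$ give
$$1/2\le5^{d+1}e^{-R^2/8},$$
so $d\ge R^2/13-2$. Finally, $R^2\le13(d+2)\le39d$. ∎

Together with Corollary 3.5, this shows that the optimal embedding dimension for this class is $\Theta(d_e+R^2)$, uniformly in $D$, $d_e$ and $R$.

## 4 X-REGO with multilevel embeddings and its global convergence

We insert the new embedding into the framework of [4]. Appending the current point as an extra column makes the guarantee independent of how that point is chosen.

**Algorithm 1.** Choose $d$ and $p^0\in\mathcal X$. For $k=1,2,\dots$:

1. Draw a multilevel embedding $A^k$, independently of the past.
2. Approximately solve (RPX) with matrix $(A^k\ \ p^{k-1})$ and point $p^{k-1}$. Let $x^k\in\mathcal X$ be the resulting point.
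3. Choose $p^k\in\mathcal X$ by any rule.

We make the same assumption on the solver as [4].

**Assumption 4.1.** There are $\lambda\ge0$ and $\rho\in(0,1]$ such that, conditionally on the past and on $A^k$, the value $f(x^k)$ is within $\lambda$ of the optimal value of the $k$th subproblem with probability at least $\rho$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, and that $G_\epsilon$ contains a nonempty closed convex set $K$ with $d\ge C_0(1+\Delta(K))$. Then, for all $k\ge1$,*
$$
\mathbb P\Big[\min_{l\le k}f(x^l)\le f^*+\epsilon+\lambda\Big]\ge1-(1-3\rho/4)^k .
$$
*In particular, this holds with $\epsilon=0$ under the hypotheses of Corollary 3.5(1).*

*Proof.* The $k$th affine subspace contains $\operatorname{range}(A^k)$. Given the past, it therefore meets $K$ with probability at least $3/4$. On that event, Assumption 4.1 gives $f(x^k)\le f^*+\epsilon+\lambda$ with conditional probability at least $\rho$. Each iteration thus fails with conditional probability at most $1-3\rho/4$, and the result follows by iterated conditioning. ∎

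Confidence $1-\eta$ is reached after $\lceil\frac4{3\rho}\log\frac1\eta\rceil$ embeddings. The corresponding bound in [4] uses Gaussian embeddings of any fixed dimension $d\ge d_e$. It has an additional factor $D^{d_e}$, up to logarithms, even for aligned subspaces and $p^k=0$.

## 5 Conclusions and future work

Bound constraints do not force the success of a random embedding to depend on the ambient dimension. A dimension proportional to the vertex gap suffices for every convex set of solutions. For functions with low effective dimensionality, the price of the constraints is an additive term of order $R^2$ in the embedding dimension, and this price cannot be avoided.

Our constants are far too large for computation, and it would be useful to find a simpler embedding with the same guarantee. We have also not bounded the cost of solving the reduced problem, which retains $2D$ linear inequalities and may be poorly conditioned.

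## Appendix A. Technical results

**Theorem A.1** (Talagrand [15, Theorem 4.1.1], on the discrete cube). *For every nonempty set $\mathcal A$ of vertices,*
$$\mathbb E\exp\big(\operatorname{dist}(\xi,\operatorname{conv}\mathcal A)^2/16\big)\le1/\mathbb P(\mathcal A).$$

By Jensen's inequality, this implies
$$\Delta(\operatorname{conv}\mathcal A)\le16\log(1/\mathbb P(\mathcal A)). \tag{A.1}$$

**Theorem A.2** (Yao and Yao [18]; Lehec [11, Theorem 3 and Proposition 4]). *Let $\mu$ be a probability measure on $\mathbb R^m$ that is symmetric about the origin and gives no mass to affine hyperplanes. There are $2^m$ closed convex cones with apex $0$, each of measure $2^{-m}$, such that every closed half-space containing $0$ contains one of them.*

We use two standard facts about a convex function $\varphi:\mathbb R^N\to\mathbb R$. The map $b\mapsto\mathbb E\varphi(b\circ\xi)$ is convex and takes the same value at all vertices. Hence
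$$\mathbb E\varphi(b\circ\xi)\le\mathbb E\varphi(\xi)\qquad\text{for all }b\in[-1,1]^N. \tag{A.2}$$
If $\varphi$ is also differentiable, flipping $\xi_i$ decreases it by at most $2|\partial_i\varphi(\xi)|$. The Efron–Stein inequality [2] then gives
$$\operatorname{Var}\varphi(\xi)\le2\,\mathbb E\|\nabla\varphi(\xi)\|^2. \tag{A.3}$$

**Theorem A.3** (Gordon [10]). *Let $\Gamma$ be a $Q\times d$ Gaussian matrix, $g\in\mathbb R^Q$ a standard Gaussian vector, and $\Omega$ a nonempty closed subset of the unit sphere. Then*
$$\mathbb E\min_{u\in\Omega}\|\Gamma^Tu\|\ge\sqrt{d-1}-\mathbb E\max_{u\in\Omega}\langle u,g\rangle .$$

The following consequence uses the polarity argument of [7].

**Lemma A.4.** *Let $K\subset\mathbb R^D$ be compact and convex, and let $T$ be a $D\times Q$ matrix with $\mathbb P[\operatorname{dist}(g,T^{-1}K)\le\ell]\ge1/2$. If $\sqrt{d-1}\ge\ell+4$, then $\mathbb P[\operatorname{range}(T\Gamma)\cap K=\emptyset]\le0.02$.*

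*Proof.* Let $\Omega$ be the set of unit vectors $u$ with $\langle u,c\rangle\ge0$ for all $c\in T^{-1}K$. If $\operatorname{range}(T\Gamma)$ misses $K$, strict separation gives a vector $a$ with $\Gamma^TT^Ta=0$ and $\langle a,x\rangle>0$ on $K$. Since $T^{-1}K$ is nonempty, $T^Ta\ne0$. Thus $\Omega$ meets $\ker\Gamma^T$. In particular, we may assume that $\Omega$ is nonempty.

For $u\in\Omega$ and $c\in T^{-1}K$, we have $\langle u,-g\rangle\le\|c-g\|$. So
$$\mathbb E\max_{u\in\Omega}\langle u,g\rangle\le\mathbb E\operatorname{dist}(g,T^{-1}K)\le\ell+1,$$
because the distance has a median at most $\ell$ and variance at most $1$. By Theorem A.3, the $1$-Lipschitz function $\min_{u\in\Omega}\|\Gamma^Tu\|$ of $\Gamma$ has mean at least $3$. By Gaussian concentration [2], it vanishes with probability at most $e^{-9/2}<0.02$. ∎

## Appendix B. Proof of Proposition 3.2

We pass from the leaves of the forest to its roots, and show that each level increases a penalized version of the vertex gap by only a summable amount.

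For a scalar or vector function $\varphi$ on $\{-1,1\}^N$ and $y\in[-1,1]^N$, let $\bar\varphi(y)$ be the expectation of $\varphi$ under independent signs with means $y_i$. This is the multilinear extension of $\varphi$.

**Lemma B.1.** *Let $y\in(-1,1)^N$ and $0\le\eta\le1$. Let $Z$ have independent mean-zero coordinates, with $y+Z\in[-1,1]^N$ and $\mathbb EZ_i^2\le\eta(1-y_i^2)$. Then*
$$
\mathbb E\bar\varphi(y+Z)=\bar\varphi(y),\qquad \mathbb E\|\bar\varphi(y+Z)-\bar\varphi(y)\|^2\le\eta\,\overline{\|\varphi\|^2}(y).
$$

*Proof.* Expand $\varphi(x)=\sum_{I\subseteq[N]}\hat\varphi_I\prod_{i\in I}(x_i-y_i)/\sqrt{1-y_i^2}$. The products are orthonormal under the product measure with mean $y$, so $\sum_I\|\hat\varphi_I\|^2=\overline{\|\varphi\|^2}(y)$.

The same expansion represents $\bar\varphi$. At $x=y+Z$, its terms are orthogonal, and the term indexed by $I$ has second moment at most $\eta^{|I|}\|\hat\varphi_I\|^2$. The constant term is $\bar\varphi(y)$. ∎

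### B.1 One level of hashing

A *cost* on $\mathbb R^N$ is a convex lower semicontinuous function $\Psi:\mathbb R^N\to[0,\infty]$ that is finite somewhere and infinite outside $[-1,1]^N$. For $\alpha\in[0,1]$, put
$$\Phi_\alpha(\Psi):=\mathbb E\min_x\big\{\Psi(x)+\|x-\alpha\xi\|^2\big\}.$$
An $N\times M$ *hashing matrix* $S$ acts by $(SV)_i=\pm V_{h(i)}$, where the signs and the buckets $h(i)\in[M]$ are independent and uniform.

**Lemma B.2.** *Let $s\ge4$, $B:=s^{30}$ and $n\ge1$. Suppose that $M\ge nB^{30}$ and $N\le2BM$. Put $\alpha:=1-1/(sB)$ and $\alpha':=1-1/B$. Given a cost $\Psi$ on $\mathbb R^N$ and a hashing matrix $S$, define a cost on $\mathbb R^M$ by*
$$\Psi'(V):=\min_x\big\{\Psi(x)+s\|x-SV\|^2\big\}\qquad\text{for }V\in[-1,1]^M.$$
*If $\Phi_\alpha(\Psi)\le n$, then*
$$\mathbb E\,\Phi_{\alpha'}(\Psi')\le\Phi_\alpha(\Psi)+C_*n/s,$$
*where $C_*$ is a numerical constant, independent of $s$ and $s_0$.*

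*Proof.* Each bucket will apply the sum of the corrections that its members need. A coordinate then receives its own correction, together with interference from the others. We show that the multilinear extension absorbs this interference.

**Step 1: the base point.** Let $x(\xi)$ attain the minimum defining $\Phi_\alpha(\Psi)$, and put $v(\xi):=\alpha\xi-x(\xi)$. Then
$$\Phi_\alpha(\Psi)=\mathbb E\Psi(x(\xi))+\mathbb E\|v(\xi)\|^2. \tag{B.1}$$
The minimum value $\varphi(\xi)$ is a Moreau envelope. It is therefore convex and differentiable, with $\|\nabla\varphi\|^2\le4\|v\|^2\le4\varphi$. By (A.3),
$$\mathbb E\|v\|^4\le\mathbb E\varphi^2\le n^2+8n\le9n^2.$$

Let $Y$ be an independent uniform vertex of $[-1,1]^M$, and put $\zeta:=SY$. Because of the signs in $S$, the vertex $\zeta$ is uniform and independent of $(h,Y)$. Define
$$y:=(\alpha'/\alpha)\zeta,\qquad u:=\zeta\circ\bar v(y).$$
Since $\bar x(y)=\zeta\circ(\alpha'\mathbf 1-u)$ lies in the cube, every $u_i$ belongs to
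$$\mathcal I:=[\alpha'-1,\alpha'+1]=[-1/B,\,2-1/B].$$
The multilinear extension of any function has the same expectation at $y$ as the function has at $\xi$. By Jensen's inequality,
$$\mathbb E\|u\|^2\le\mathbb E\|v\|^2\le n,\qquad \mathbb E\big[\|u\|^2;\ \|u\|^2>nB\big]\le9n/B. \tag{B.2}$$

It suffices to construct $x'$ and $V\in[-1,1]^M$ for which
$$\Lambda:=\Psi(x')+s\|x'-SV\|^2+\|V-\alpha'Y\|^2$$
has expectation at most $\Phi_\alpha(\Psi)+C_*n/s$.

If $\|u\|^2>nB$, take $x':=\bar x(y)$ and $V:=\alpha'Y$. Then
$$\Lambda\le\overline{\Psi(x(\cdot))}(y)+s\|u\|^2. \tag{B.3}$$
In Steps 2–4, fix $\zeta$ and $Y$ with $\|u\|^2\le nB$. The map $h$ is still uniform.

**Step 2: admissible perturbations.** Let $\omega=(J,J',\gamma)$, where $J,J'\subseteq[N]$ are disjoint and $0\le\gamma\le2s$. For $b\in[M]$, put
$$e_b:=\gamma\sum_{j\in J:\,h(j)=b}u_j .$$
Let $c_b$ be the point of $\mathcal I$ nearest to $e_b$, and let $c_{\rm av}$ be the average of the $c_b$. With $\kappa:=1-2/s$, define
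$$z_i^\omega:=\kappa\,(c_{h(i)}-c_{\rm av})\,1_{\{i\in J'\}},\qquad y^\omega:=y-\zeta\circ z^\omega/\alpha .$$
Conditionally on the restriction of $h$ to $J$, the $z_i^\omega$ are independent and have mean zero. We have $|c_b|\le\min\{2,|e_b|\}$ and
$$\frac1M\sum_b|e_b|\le\frac{2s\sqrt N\,\|u\|}M\le3sB^{-14}\le B^{-13}.$$
Thus $|c_{\rm av}|\le B^{-13}$, and each $z_i^\omega$ has conditional variance at most $2B^{-13}$.

Since $|\alpha'-c_b|\le1$, for $i\in J'$ we have
$$|\alpha'-z_i^\omega|\le\kappa+(1-\kappa)\alpha'+B^{-13}=1-\frac2{sB}+B^{-13}\le\alpha.$$
So $y^\omega$ lies in the cube. As $\alpha^2-\alpha'^2\ge1/(2B)$, Lemma B.1 applies conditionally with $\eta=4B^{-12}$. It gives
$$
\mathbb E_h\Psi(\bar x(y^\omega))\le\overline{\Psi(x(\cdot))}(y),\qquad
\mathbb E_h\|\bar v(y^\omega)-\bar v(y)\|^2\le4B^{-12}\,\overline{\|v\|^2}(y). \tag{B.4}
$$
The first inequality also uses the convexity of $\Psi$.

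**Step 3: a mixture of perturbations.** Let $I:=\{j:|u_j|>B^{-6}\}$, so that $|I|\le nB^{13}$. Choose $\omega$ at random, independently of $h$:

- with probability $\kappa$, take $\omega=(I,I^c,1)$;
- otherwise, take $\omega=(\mathcal R\setminus I,\ \mathcal R^c,\ 2s\kappa)$, where $\mathcal R$ is a uniformly random subset of $[N]$.

The second choice is the standard decoupling by a random subset [16, Section 6.1]. Define
$$
x':=\mathbb E_\omega\bar x(y^\omega),\qquad W_b:=\kappa^2\sum_ju_j\big(1_{\{h(j)=b\}}-1/M\big),\qquad V^0:=Y\circ(\alpha'\mathbf 1-W).
$$
By independence of the buckets,
$$\mathbb E_h\|W\|^2=\kappa^4(1-1/M)\|u\|^2\le\|u\|^2. \tag{B.5}$$
Writing $W_h:=(W_{h(i)})_{i\in[N]}$, we have
$$
x'-SV^0=\zeta\circ(W_h-u-\mathbb E_\omega z^\omega)-\mathbb E_\omega\big[\bar v(y^\omega)-\bar v(y)\big]. \tag{B.6}
$$

Let $\tilde z^\omega$ be defined like $z^\omega$, with $e_b$ in place of $c_b$ throughout. Put $\chi_{ij}:=1_{\{h(i)=h(j)\}}-1/M$. For $i\ne j$, the probability that $j\in\mathcal R$ and $i\notin\mathcal R$ is $1/4$. Therefore
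$$
\mathbb E_\omega\tilde z_i^\omega=\kappa^2\Big(1_{\{i\notin I\}}\sum_{j\in I}u_j\chi_{ij}+\sum_{j\notin I,\,j\ne i}u_j\chi_{ij}\Big),
$$
and so
$$
W_{h(i)}-u_i-\mathbb E_\omega\tilde z_i^\omega=\big(\kappa^2(1-1/M)-1\big)u_i+\kappa^2\,1_{\{i\in I\}}\sum_{j\in I\setminus\{i\}}u_j\chi_{ij}.
$$
The first term has absolute value at most $5|u_i|/s$. Given $h(i)$, the $\chi_{ij}$ with $j\ne i$ are independent and centred, with variance at most $1/M$. Hence
$$
\mathbb E_h\|W_h-u-\mathbb E_\omega\tilde z^\omega\|^2\le\frac{50\|u\|^2}{s^2}+\frac{2|I|\,\|u\|^2}M\le\frac{50\|u\|^2}{s^2}+2nB^{-16}. \tag{B.7}
$$

**Step 4: the truncation error.** Conditioning on the restriction of $h$ to $J$, and bounding a variance by a second moment, we obtain
$$\mathbb E_h\|z^\omega-\tilde z^\omega\|^2\le N\,\mathbb E_h(c_1-e_1)^2.$$
Let $q$ be the number of elements of $J$ in bucket $1$.

For the first choice of $\omega$, we have $c_1=e_1$ when $q\le1$, and always $|c_1-e_1|\le2q$. So $(c_1-e_1)^2\le8q(q-1)$, and
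$$N\,\mathbb E_h(c_1-e_1)^2\le8N|I|^2/M^2\le16nB^{-3}.$$

For the second choice, $c_1=e_1$ when $|e_1|\le1/B$, so $(c_1-e_1)^2\le B^2e_1^4$. Hölder's inequality gives
$$e_1^4\le\gamma^4q^3\sum_{j\in J:\,h(j)=1}u_j^4.$$
Given $h(j)=1$, the variable $q-1$ is binomial with mean at most $2B$, so $q^3$ has conditional mean at most $CB^3$. Also, $\sum_{j\in J}u_j^4\le B^{-12}\cdot nB$. Consequently,
$$N\,\mathbb E_h(c_1-e_1)^2\le C\,(N/M)\,B^2s^4B^3\,nB^{-11}\le CnB^{-4}.$$

Combining these two estimates with (B.4), (B.6) and (B.7) gives
$$
\mathbb E_h\|x'-SV^0\|^2\le C\Big(\frac{\|u\|^2}{s^2}+\frac nB+\frac{\overline{\|v\|^2}(y)}{B}\Big). \tag{B.8}
$$

**Step 5: conclusion.** Let $V$ be the projection of $V^0$ onto $[-1,1]^M$. Both $x'$ and $\alpha'Y$ have entries in $[-1,1]$. Hence
$$\|x'-SV\|\le\|x'-SV^0\|,\qquad\|V-\alpha'Y\|\le\|W\|.$$
Use (B.4), (B.5) and (B.8) when $\|u\|^2\le nB$, and use (B.3) otherwise. Averaging over $\zeta$ and $Y$, and applying (B.2), we obtain
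$$\mathbb E\Lambda\le\mathbb E\Psi(x(\xi))+\mathbb E\|v(\xi)\|^2+C(n/s+sn/B).$$
The result follows from (B.1). ∎

### B.2 Iterating over the levels

Give each non-root node an independent uniform sign. Together with the parent maps, these signs define independent $M_{j+1}\times M_j$ hashing matrices $S_j$. Let $\varpi_v$ be the product of the signs on the path from $v$ to its root. For $i\in[D]$, the signs $\varpi_i$ are independent, uniform and independent of the forest. We may therefore take $\sigma_i=\varpi_i$.

Let $\Psi_L$ be zero on $K\times[-1,1]^{M_L-D}$ and infinite elsewhere. Obtain $\Psi_j$ from $\Psi_{j+1}$ as in Lemma B.2, with $s=s_j$ and $S=S_j$. Put
$$\alpha_j:=1-s_j^{-30},\qquad\Phi_j:=\Phi_{\alpha_j}(\Psi_j).$$
By (A.2), $\Phi_L\le\Delta(K)\le n/200$. We have $\alpha_{j+1}=1-s_j^{-31}$. So, by (2.1), Lemma B.2 applies conditionally on $S_{L-1},\dots,S_{j+1}$ whenever $\Phi_{j+1}\le n$.

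Stop the nonnegative sequence $\Phi_L,\Phi_{L-1},\dots,\Phi_0$ when it first exceeds $n$. If $s_0$ is large enough, its final value has expectation at most
$$n/200+C_*n\sum_{j\ge0}s_j^{-1}\le n/100.$$
By Markov's inequality, $\Phi_0\le n$ with probability at least $0.99$.

On this event, Jensen's inequality gives $\min_V\{\Psi_0(V)+\|V\|^2\}\le n$. Unwinding the definitions, we find $V_0,\dots,V_L$ such that the first $D$ coordinates of $V_L$ form a point of $K$ and
$$\|\eta_0\|^2+\sum_{j=1}^Ls_{j-1}\|\eta_j\|^2\le n,\qquad\text{where }\eta_0:=V_0,\quad\eta_j:=V_j-S_{j-1}V_{j-1}.$$
For a node $v$ of level $j$, put $w_v:=\big(\varpi_v(\eta_j)_v/\theta_j,\,0,\dots,0\big)$. Since $V_L=\sum_jS_{L-1}\cdots S_j\eta_j$, formula (2.2) gives $(Fw)_i=(V_L)_i$ for all $i\in[D]$. By (2.1), $\|w\|^2\le\theta_0^{-2}n$. ∎

## Appendix C. Proof of Proposition 3.3

We place a quadratic peak at each coordinate in $H$. Its curvature leaves room for the Gaussian noise at nearby coordinates.

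For $s_0$ large enough, all positions have norm at most $1/2$, so $\|\pi_i\|\le2$. Moreover, every descendant of a level-$j$ node $v$ has position within $2\delta_j$ of $t_v$.

**Truncating the noise.** For $v$ of level $j$, put $\tilde g_v:=g_v1_{\{\|g_v\|\le s_j^{1/6}\}}$. Since $M_j\le2ns_j^{900}$ and Gaussian tails decay faster than any power,
$$\mathbb E\|g-\tilde g\|^2\le Cn.$$
Let $\nu_i:=\sum_j\theta_j\tilde g_{a_j(i)}$. Then $\|\nu_i\|\le2s_0^{-1/6}$. If the ancestors of $i$ and $l$ first differ at level $j$, then
$$|\langle\nu_l-\nu_i,\pi_l\rangle|\le8s_j^{-1/6}\le\delta_j^2. \tag{C.1}$$

**Isolating the coordinates in $H$.** Call two distinct siblings of level $j$ *close* if their positions are less than $5\delta_j$ apart. For $i\in H$, call a level $j\in[L]$ *bad* if either of the following holds:

- $a_j(i)$ has a close sibling;
- $a_{j-1}(i)$ is an ancestor of another element of $H$.

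Let $j(i)$ be the largest bad level, or $0$ if there is none. Put $v(i):=a_{j(i)}(i)$. The subtree rooted at $v(i)$ contains no other element of $H$, so these subtrees are disjoint.

The first condition has probability at most
$$\frac{M_j}{M_{j-1}}\Big(\frac{5\delta_j}{\delta_{j-1}}\Big)^r\le2\cdot5^r\,s_{j-1}^{30-r/600}=2\cdot5^r\,s_{j-1}^{-10}.$$
The second has probability at most $|H|\sum_{l\ge j-1}M_l^{-1}\le2s_{j-1}^{-900}$. By (2.1),
$$\mathbb E\,\theta_{j(i)}^{-2}\le\theta_0^{-2}+C\sum_{j\ge0}s_j^{-9}\le C. \tag{C.2}$$

**Placing the peaks.** For $i\in H$, put $c_i:=\sigma_ix_i^0\,(1-\|t_i\|^2,\ 2t_i,\ -1)$. Then $\|c_i\|\le2$ and
$$\langle c_i,\pi_l\rangle=\sigma_ix_i^0\big(1-\|t_l-t_i\|^2\big).$$
Obtain $w$ from $\tilde g-g$ by adding $(c_i-\nu_i)/\theta_{j(i)}$ to block $v(i)$, for each $i\in H$. By (C.2) and $|H|\le n$, we have $\mathbb E\|w\|^2\le Cn$.

Let $\psi:=F(g+w)$. If a coordinate $l$ lies in none of the chosen subtrees, then $|\psi_l|=|\langle\nu_l,\pi_l\rangle|\le1$. If it lies in the subtree of $v(i)$, then
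$$\psi_l=\sigma_l\Big(\sigma_ix_i^0\big(1-\|t_l-t_i\|^2\big)+\langle\nu_l-\nu_i,\pi_l\rangle\Big).$$
For $l=i$, this equals $x_i^0$. For $l\ne i$, the ancestors first differ at some level $j>j(i)$, where they are siblings that are not close. Hence $\delta_j\le\|t_l-t_i\|\le1$, and (C.1) gives
$$|\psi_l|\le1-\delta_j^2+\delta_j^2=1.$$

Finally, $w$ does not depend on the signs $\sigma_l$ with $l\notin H$. This proves the invariance statement. ∎

## Appendix D. Proof of Proposition 3.4

Put $\Delta:=1+\Delta(K)$, and recall from (3.1) that $|H|\le4\Delta$. For $I\subseteq[D]$, let $\xi^I$ be $\xi$ with its coordinates in $I$ set to zero. We first construct points of $K$ that are near $\xi^I$ and have some slack in every coordinate of $I$.

**Lemma D.1.** *For every $I\subseteq[D]$, there is a map $X^I:\{-1,1\}^D\to K$ such that*
$$\mathbb E\|X^I(\xi)-\xi^I\|^2\le C\Delta\log(e+|I|/\Delta)$$
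*and, at every vertex and for both signs,*
$$|X_i^I|\le\tfrac34\quad(i\in I\setminus H),\qquad 1\pm X_i^I\ge\tfrac12(1\pm x_i^0)\quad(i\in I\cap H).$$

*Proof.* Let $\phi:=\mathbb E[X(\xi)\mid\xi^I]$. It takes values in $K$, has mean $x^0$, and satisfies $\mathbb E\|\phi-\xi^I\|^2\le\Delta$. In particular, $\sum_{i\in I}\mathbb E\phi_i^2\le\Delta$.

We record its coordinates in $I$ approximately, in a discrete random vector $Z$:

- for $i\in I\setminus H$, let $Z_i$ be $8\phi_i$ rounded towards zero;
- for $i\in I\cap H$, let $Z_i^\pm:=\lfloor2(1\pm\phi_i)/(1\pm x_i^0)\rfloor$, omitting this entry if the denominator vanishes.

Each $Z_i^\pm$ is a nonnegative integer with mean in $[1,2]$, so its entropy is at most $2$. For $i\in I\setminus H$, put $p_i:=\mathbb P[Z_i\ne0]\le64\,\mathbb E\phi_i^2$. The entropy of $Z_i$ is at most $p_i\log(16e/p_i)$, and $\sum_ip_i\le64\Delta$. By subadditivity and concavity, the entropy of $Z$ satisfies
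$$\operatorname{Ent}(Z)\le C\Delta\log(e+|I|/\Delta). \tag{D.1}$$

For each value $z$ with $P_z:=\mathbb P[Z=z]>0$, let $K^z\subseteq K$ be the convex hull of the values of $\phi$ on $\{Z=z\}$. Put $m_z:=\mathbb E[\|\phi-\xi^I\|^2\mid Z=z]$. The set $\mathcal A_z$ of vertices with $Z=z$ and $\|\phi-\xi^I\|^2\le2m_z$ has probability at least $P_z/2$. Taking convex combinations gives
$$\operatorname{dist}(\xi^I,K^z)\le\operatorname{dist}(\xi,\operatorname{conv}\mathcal A_z)+\sqrt{2m_z}.$$
So (A.1) yields $\mathbb E\operatorname{dist}(\xi^I,K^z)^2\le32\log(2/P_z)+4m_z$.

Let $\Pi_z$ be the projection onto $K^z$, and define
$$X^I(\xi):=\sum_zP_z\,\Pi_z(\xi^I)\in K.$$
By convexity, $\mathbb E\|X^I-\xi^I\|^2\le32(\operatorname{Ent}(Z)+\log2)+4\Delta$. Together with (D.1), this is the required bound.

For $i\in I\setminus H$, the $i$th coordinates of the points of $K^z$ lie in an interval of length at most $1/4$. Also, $x^0=\sum_zP_z\mathbb E[\phi\mid Z=z]$, and $\mathbb E[\phi\mid Z=z]\in K^z$. Thus $|X_i^I-x_i^0|\le1/4$, and so $|X_i^I|\le3/4$.

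For $i\in I\cap H$ with $1\pm x_i^0>0$, every $x\in K^z$ satisfies $1\pm x_i\ge\frac12(1\pm x_i^0)z_i^\pm$. Average over $z$ and use $\mathbb EZ_i^\pm\ge1$. If $1\pm x_i^0=0$, the claim is trivial. ∎

We now prove the proposition. Let $\psi^K$ be the projection of $\psi$ onto $K$, and put $b:=\psi-\psi^K$. Then $|b_i|\le2$ for all $i$. Define disjoint sets
$$I_0:=H\cup\{i:|b_i|>1/2\},\qquad I_k:=\{i\notin H:2^{-k-1}<|b_i|\le2^{-k}\}\quad(k\ge1).$$
With $\mu_k:=2^{-k-1}$, put
$$X':=\sum_{k\ge0}\mu_kX^{I_k}\in K,\qquad X'':=X'-b/16 .$$

We check that $X''\in\mathcal X$, that is, $1\pm X_i'\ge\pm b_i/16$ for all $i$.

- If $i\in I_k\setminus H$, then $1\pm X_i'\ge\mu_k/4\ge|b_i|/16$.
- If $i\in H$, then $1\pm X_i'\ge\frac14(1\pm x_i^0)$, while $\pm b_i=\pm(x_i^0-\psi_i^K)\le1\pm x_i^0$.
- For every other $i$, we have $b_i=0$.

Moreover, $(16X''+\psi)/17=(16X'+\psi^K)/17\in K$. Hence $X''(\xi)\in K_\psi$ at every vertex.

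It remains to bound the distance. We have
$$X''-\xi=\sum_k\mu_k(X^{I_k}-\xi^{I_k})-\sum_k\mu_k(\xi-\xi^{I_k})-b/16.$$
The second sum has squared norm $\sum_k\mu_k^2|I_k|\le|H|+\|b\|^2$. For the first sum, use $|I_k|\le4\Delta+4^{k+1}\|b\|^2$. By convexity and Lemma D.1, its expected squared norm is at most
$$C\sum_k\mu_k\,\Delta\log\big(e+4+4^{k+1}\|b\|^2/\Delta\big)\le C(\Delta+\|b\|^2).$$
Therefore $\Delta(K_\psi)\le\mathbb E\|X''-\xi\|^2\le C\big(\Delta+\operatorname{dist}(\psi,K)^2\big)$. ∎
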